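# Spare Hidden Units and the Exact Convergence Rate of Sparse Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liang, Li and Zhou (2018) select variables with a Bayesian neural network that has $K_n$ possible connections, of which $r_n\to\infty$ are expected a priori. They prove posterior convergence at any rate slower than $\sqrt{r_n\log K_n/n}$, and selection consistency under an identifiability condition on the posterior. We determine how far these results can be improved when the truth is a fixed irreducible network that needs fewer than the $H$ hidden units allowed. We treat normal regression with known variance, $P$ independent uniform covariates, fixed $H$, and networks without dangling connections. We assume that $P$ exceeds a large power of $n$, that $r_n+\log P$ is at most a small power of $n$, and that $\log r_n=o(\log P)$.

We find the limit of the posterior in total variation. It has a sharp transition at $r_n\sim(H+1)\log(K_n\sqrt n)$. Below the transition, the identifiability condition holds and the rate is $n^{-1/2}$. Above it, the condition fails, every spare unit is filled with irrelevant variables, and the rate is exactly $\sqrt{r_n\log K_n/(n\log r_n)}$, with an explicit constant. In that regime the published rate can be improved by the factor $\sqrt{\log r_n}$ and no more, even for a linear truth. Selection of input variables is consistent on both sides of the transition.

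**Keywords:** Bayes Factor; Median Probability Model; Nonlinear Variable Selection; Posterior Lower Bound; Sparse Detection

## 1 Introduction

In many omics studies, the response depends nonlinearly on a few of a very large number of covariates. Liang, Li and Zhou (2018), hereafter LLZ, approach this problem with a one-hidden-layer network and a Bernoulli prior on its connections. They recommend allowing a generous number $H$ of hidden units, since the posterior can remove those that are not needed.

Their theory leaves two questions open.

1. Their convergence rate depends on the prior size $r_n$, not on the size of the true network. Does the posterior converge faster when the true network is small?
2. Their selection theory assumes that the posterior gets each connection right once it is close to the true density. When is this assumption true?

We answer both questions for fixed irreducible true networks, in normal regression with independent uniform covariates. The prior and the high-dimensional growth conditions are given in Section 3.1.

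The answers are governed by the spare hidden units. A unit receives about $k=r_n/(H+1)$ inputs a priori. Switching it on costs one output connection, but opens up input patterns of total prior weight $e^k$. With a small enough output weight, such a unit cannot be detected from the data. We show that the largest undetectable output weight is asymptotically

$$\zeta_n=\sqrt{\frac{\pi k\log P}{2n\log k}}.$$

When $k$ exceeds $\log(P\sqrt n)$ by a fixed factor, the posterior switches on all spare units and spreads their output weights uniformly over $[-\zeta_n,\zeta_n]$. This gives matching lower and upper bounds on its distance from the truth. When $k$ is below $\log(P\sqrt n)$ by a fixed factor, the posterior behaves as if the true structure were known.

Section 2 reviews earlier work. Section 3 states the results, and Section 4 discusses their scope. The supplementary material contains all proofs.

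## 2 Posterior Asymptotics for Sparse Neural Networks

LLZ build on the theory of Jiang (2007) for generalized linear models. Upper bounds on convergence rates are now available for deep networks as well (Polson and Ročková, 2018; Sun, Song and Liang, 2022). Sun et al. use a much sparser prior and prove structure selection consistency, but they again assume the identifiability condition (their B.1). Dinh and Ho (2020) prove selection consistency for a penalized estimator in fixed dimension.

Less is known about lower bounds. Minimax bounds, such as those of Klusowski and Barron (2017), concern the hardest member of a class and do not describe the posterior at a given truth. Posterior lower bounds exist for Gaussian processes (Castillo, 2008) and for the Bayesian Lasso (Castillo, Schmidt-Hieber and van der Vaart, 2015). For deep networks, Ohn (2026) points to the lack of lower bounds on posterior spread.

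Redundant components have mostly been studied in fixed dimension. Rousseau and Mengersen (2011) show that suitable priors empty extra mixture components at nearly the rate $n^{-1/2}$. Trippe and Turner (2018) observe that variational posteriors can shrink an output weight and leave the incoming weights close to their prior. We find a similar state in the exact posterior, and show that its scale grows with $P$.

Our proofs draw on two lines of work. The truncated second moment method comes from sparse detection (Ingster, Tsybakov and Verzelen, 2010; Arias-Castro, Candès and Plan, 2011), and our truncation over all subsets is in the spirit of Mossel et al. (2023). Identification of tanh networks goes back to Sussmann (1992) and, through complex poles, to Fefferman (1994). Bioli et al. (2026) prove that parameters stay bounded when networks converge to an irreducible network of the same width. Our Lemma 1 is a variant that allows extra units and shortcut connections.

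## 3 Bayesian Neural Networks with Spare Hidden Units

### 3.1 The Model and the Prior

Let $x_0=1$, and let $x_1,\dots,x_P$ be independent and uniform on $[-1,1]$. The data $D^n$ are $n$ independent observations with $y\mid x\sim N(\mu^*(x),1)$. For fixed $H\ge1$, the model is

$$\mu_\beta(x)=\sum_{i=0}^P c_ix_i+\sum_{h=1}^H a_h\tanh\Big(\sum_{i=0}^P w_{hi}x_i\Big).$$

It has $K_n=(P+1)(H+1)+H$ possible connections. The $c_i$ are the shortcut weights. Following LLZ, the set $\gamma$ of included connections has the prior

$$\Pi(\gamma)\propto\lambda_n^{|\gamma|}(1-\lambda_n)^{K_n-|\gamma|}\,1\{1\le|\gamma|\le\bar r_n,\ \gamma\in\mathcal G\},\qquad r_n=K_n\lambda_n\le\bar r_n .$$

The included weights are independent $N(0,\tau^2)$, with $\tau$ fixed.

LLZ describe $\mathcal G$ as the set of valid networks, without listing it. We take it to be the networks without dangling connections. That is, each hidden unit is either *off*, with no connections, or *on*, with its output connection and at least one incoming connection.

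We make two assumptions.

**(A1)** The function $\mu^*$ is a fixed network with $H^*\le H$ hidden units, structure $\gamma^*$ and $s$ nonzero weights $\xi^*$. It uses exactly the variables $x_1,\dots,x_p$, where $p\ge1$. It is irreducible: no hidden unit is constant, and no two units have incoming weight vectors, including the bias, that agree up to sign. The linear case $H^*=0$ is allowed.

**(A2)** We have $r_n\to\infty$, $\log r_n=o(\log P)$, $P\ge n^{C_0}$ and $r_n+\log P\le n^{c_0}$. The positive constants $C_0$ and $c_0$ depend only on $s$ and $H$, and are fixed in Section S.1.

For example, (A2) allows $P=\exp(n^\alpha)$ with $r_n=\log^b n$ or $r_n=n^q$, where $0<\alpha,q<c_0$ and $b>0$. These choices fall within the two regimes of Corollary 1 of LLZ.

Let $m=H-H^*$ be the number of spare units, and define

$$t=\frac{\lambda_n}{1-\lambda_n},\qquad k=Pt\sim\frac{r_n}{H+1},\qquad \zeta_n=\sqrt{\frac{\pi k\log P}{2n\log k}},\qquad u_n=te^k\,\frac{2\zeta_n}{\tau\sqrt{2\pi}} .$$

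Under (A2), $\log u_n=k-\log(P\sqrt n)+o(\log P)$. Hence, with $r_n^\circ=(H+1)\log(K_n\sqrt n)$,

$$u_n\to0\ \text{ if }\ \limsup r_n/r_n^\circ<1,\qquad u_n\to\infty\ \text{ if }\ \liminf r_n/r_n^\circ>1. \tag{1}$$

### 3.2 The Posterior Limit and the Convergence Rate

Write $\mu_\xi$ for the network with structure $\gamma^*$ and weights $\xi\in\mathbb R^s$. With gradients taken at $\xi^*$, put

$$I=E\,\nabla\mu\nabla\mu^{\top},\qquad \hat\xi=\xi^*+(nI)^{-1}\sum_{i=1}^n\{y^{(i)}-\mu^*(x^{(i)})\}\nabla\mu(x^{(i)}).$$

Call a network *padded* if, up to permutations and sign changes of hidden units, it consists of some $\mu_\xi$ and $g\le m$ further units whose inputs all lie among $x_{p+1},\dots,x_P$, with none of these variables used twice. We label the true units so that $\xi$ is closest to $\xi^*$. The further units have output weights $a_1,\dots,a_g$ and lists of incoming weights $v_1,\dots,v_g$. Each list is taken in random order.

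**Theorem 1.** *Assume (A1) and (A2). The posterior probability that the network is padded tends to one in probability. Moreover, the total variation distance between the posterior law of $(\xi,g,a,v)$ and the following law tends to zero in probability:*

i. *$\xi\sim N(\hat\xi,(nI)^{-1})$;*

ii. *independently, $g\sim\mathrm{Binomial}(m,\ u_n/(1+u_n))$;*

iii. *given these, all $a_h$ and $v_h$ are independent, $a_h$ is uniform on $[-\zeta_n,\zeta_n]$, and $v_h$ consists of a $\mathrm{Poisson}(k)$ number of independent $N(0,\tau^2)$ entries.*

**Remarks:**

1. The three factors of $u_n$ are the price of an output connection, the total weight of the input patterns, and the approximate prior probability that $|a_h|\le\zeta_n$.
2. The factor $\log k$ in $\zeta_n$ comes from the normal prior. A spare unit is first detected through its largest incoming weight, which is about $\tau\sqrt{2\log k}$.
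3. If $u_n\to\infty$, all units are on with posterior probability tending to one. The same limit therefore holds for the prior that keeps all $H$ units on and selects only the connections from the inputs.

As in LLZ, let $d=\{\int(\sqrt{p_\beta}-\sqrt{p^*})^2\}^{1/2}$ be the Hellinger distance between the sampled and the true densities of $(x,y)$.

**Corollary 1.** *Assume (A1) and (A2).*

i. *If $u_n\to0$ or $m=0$, then $\Pi(d>M_n/\sqrt n\mid D^n)\to0$ in probability for every $M_n\to\infty$.*

ii. *If $u_n\to\infty$ and $m\ge1$, then the posterior law of $2d/\zeta_n$ converges weakly, in probability, to the law of $(U_1^2+\dots+U_m^2)^{1/2}$, where the $U_h$ are independent and uniform on $[0,1]$. In particular,*

$$\Pi(d>\epsilon_n\mid D^n)\to0\ \text{in probability}\iff \liminf_n\ \frac{n\epsilon_n^2\log r_n}{r_n\log K_n}\ \ge\ \frac{\pi m}{8(H+1)}.$$

Theorem 1 of LLZ requires $n\epsilon_n^2/(\bar r_n\log K_n)\to\infty$. Take $\bar r_n$ of the order of $r_n$. Above the transition (1), their bound then exceeds the exact order by just $\sqrt{\log r_n}$, apart from an arbitrarily slowly growing factor. This holds at every truth in (A1) that leaves a spare unit, including $\mu^*(x)=x_1$. For that truth the minimax rate over one-variable linear models is only $\sqrt{\log P/n}$, which is $o(\zeta_n)$.

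### 3.3 Consistency of Variable and Structure Selection

Let $q_j$ be the posterior probability that $x_j$ enters the network. To speak of individual connections, we label each posterior draw as LLZ do, with output weights nonnegative and decreasing. Define

$$\rho_n=\max_{c}\big|\Pi(c\in\gamma\mid D^n)-1\{c\in\gamma^*\}\big|,$$

where $c$ runs over all connections. The identifiability condition, equation (15) of LLZ, concerns this error within a Hellinger neighborhood of the truth. We take that neighborhood in the space of weights, as in condition B.1 of Sun et al. (2022). Its posterior probability tends to one, so the condition amounts to $\rho_n\to0$ in probability.

**Theorem 2.** *Assume (A1) and (A2).*

i. *(Variables) $\max_{1\le j\le P}|q_j-1\{j\le p\}|\to0$ in probability, whatever the behavior of $u_n$.*

ii. *(Connections) Suppose that $m\ge1$ and that the true hidden units have output weights with distinct absolute values. Then*

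$$\Pi(\gamma=\gamma^*\mid D^n)=(1+u_n)^{-m}+o_P(1),\qquad \rho_n=1-(1+u_n)^{-m}+o_P(1).$$

*Thus the identifiability condition holds if and only if $u_n\to0$. If $u_n\to\infty$, then with probability tending to one the median probability network consists of $\gamma^*$ and $m$ further output connections, from hidden units that have no inputs.*

Above the transition, the selected variables are therefore correct, although a typical posterior draw contains about $mk$ irrelevant ones. The median probability network, on the other hand, does not even belong to $\mathcal G$.

### 3.4 The Bayes Factor for Nonlinearity

Let $\mathcal L$ be the set of networks with shortcut connections only. LLZ test for nonlinearity with the Bayes factor $BF$, the posterior odds of $\mathcal L$ divided by its prior odds.

**Corollary 2.** *Assume (A1) and (A2), with $H^*=0$, $u_n\to\infty$ and $\bar r_n\ge2r_n$. Then $\Pi(\mathcal L\mid D^n)\to0$ in probability, whereas*

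$$BF=(1+o_P(1))\Big(\frac{\tau\sqrt{\pi/2}}{\zeta_n}\Big)^{H}\to\infty .$$

Here the Bayes factor supports the correct hypothesis, while the posterior probability rejects it.

## 4 Discussion

In the setting studied, spare hidden units are harmless when the prior number of inputs per unit stays below $\log(P\sqrt n)$ by a fixed factor. Above that level they determine the convergence rate. Equation (1) thus gives a concrete upper limit for the hyperparameter $\lambda_n$.

The results depend on the definition of $\mathcal G$. If a hidden unit could keep its inputs while disconnected from the output, each such unit would also receive a prior factor of about $e^k$. This would cancel the factor $e^k$ in $u_n$, and we would not expect the transition. Our theorems make no claim for that prior.

We have not optimized $c_0$ and $C_0$. Logistic regression, unknown noise variance and correlated covariates are not covered.

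## Supplementary Material: Proofs

### S.1 Notation

Put $\ell=k+\log P$, and write $\zeta=\zeta_n$ and $u=u_n$. Then $n^{-1/2}\le\zeta\le C\ell n^{-1/2}$.

The positive constants $C$ and $c$ may change from line to line. They may depend on $\mu^*,H,\tau$ and on the tolerance $\eta$ introduced below. Exponents in factors $\ell^C$ depend only on $s$ and $H$. We take $C_0=21(s+H)$, and take $c_0$ so small that every factor $\ell^Cn^{-1/4}$ below tends to zero. By (A2), also $\ell^CP^{-c}\to0$. All estimates are for large $n$. The norm $\|\cdot\|$ is that of $L^2$, and $|\cdot|$ is Euclidean.

Let $\Lambda$ be the unnormalized prior that gives mass $t^{|\gamma|}$ to each admissible structure. Let $L(\beta)$ be the likelihood ratio against the truth, and let $Z(B)=\int_BL\,d\Lambda$. For any event $\mathcal E$, Fubini's theorem gives

$$E^*[Z(B)1_{\mathcal E}]=\int_B \Pr{}_\beta(\mathcal E)\,d\Lambda\le\Lambda(B). \tag{2}$$

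We use the linear independence proposition of Bioli et al. (2026, Section 2). For the units of an irreducible network, it states that the functions $x^\alpha$ and $x^\alpha\tanh^{(j)}(w_h^*\cdot x)$ are linearly independent on every open set, where $x^\alpha$ runs over monomials in $x_1,\dots,x_p$. Hence $I$ is positive definite.

Let $\Xi=\{\xi:|\xi-\xi^*|\le\ell^9n^{-1/2}\}$, and let $Z_0=Z(\{\mu_\xi:\xi\in\Xi\})$ for one fixed labeling. Taylor expansion gives, uniformly on $\Xi$,

$$\log L(\xi)=n(\xi-\xi^*)^\top I(\hat\xi-\xi^*)-\tfrac n2(\xi-\xi^*)^\top I(\xi-\xi^*)+O_P(\ell^{27}n^{-1/2}).$$

Therefore $Z_0/(t^sn^{-s/2})$ is bounded away from zero and infinity in probability. Also, $L(\xi)\Lambda(d\xi)/Z_0$ is within $o_P(1)$ of $N(\hat\xi,(nI)^{-1})$ in total variation.

### S.2 Networks Close to the Truth

**Lemma 1.** *There is $\kappa>0$ with the following property. Let $\mu$ be a network in $x_1,\dots,x_p$ with at most $H$ hidden units, arbitrary weights and $\|\mu-\mu^*\|<\kappa$. Then $\mu$ has at least $H^*$ hidden units and at least $s$ nonzero weights. If it has exactly $s$, then up to permutations and signs $\mu=\mu_\xi$, with $|\xi-\xi^*|\le\|\mu-\mu^*\|/\kappa$.*

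*Proof.* Units with output weight zero are discarded throughout. It suffices to show that every sequence $\mu_\nu\to\mu^*$ has a subsequence with the stated properties.

*Step 1: one input.* Let $f_\nu\to f$ in $L^2$ on an interval. Each $f_\nu$ is affine plus at most $H$ terms $a_j\tanh(w_jx+b_j)$ with $w_j\ge0$, and $f$ is an irreducible function of the same form. Pass to a subsequence on which all $w_j$ and $b_j$ converge in $[-\infty,\infty]$. Call a unit *steep* if $w_j\to\infty$, and arrange that $b_j/w_j$ also converges for these units. We claim that for each unit $(a^*,w^*,b^*)$ of $f$,

$$\sum_{j:\,(w_j,b_j)\to(w^*,b^*)}\frac{a_j}{w_j}\ \longrightarrow\ \frac{a^*}{w^*}. \tag{3}$$

Choose a compact subinterval $\mathcal I$ that avoids the limits of $-b_j/w_j$ for the steep units. On $\mathcal I$, a steep unit has the form $\pm a_j\{1-2E_j/(1+E_j)\}$, where $E_j$ is a multiple of $e^{\pm2w_jx}$ that tends to zero uniformly. Collecting terms gives

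$$f_\nu=N_0/Q_0+N_+/Q_++N_-/Q_- .$$

Here $Q_\pm\to1$ uniformly, and $N_\pm$ is a sum of at most $2^H$ real exponentials whose exponents tend to $\pm\infty$. The first fraction contains the affine terms, the constants and the other units, with

$$Q_0=\prod_{j\text{ not steep}}\{\cosh(w_jx)+\tanh(b_j)\sinh(w_jx)\}.$$

This product converges locally uniformly on $\mathbb C$ to a function $Q$ that is positive on $\mathbb R$.

The function $N_0$ solves a monic linear differential equation of order at most $2^{H+1}$ with bounded constant coefficients. By compactness, its $L^2$ norm on the middle third of $\mathcal I$ controls its maximum on any fixed complex disc.

Let $S$ be the shift by $|\mathcal I|/(3\cdot2^H)=:h_0$. The function $N_+$ is annihilated by $\prod_\omega(1-e^{-\omega h_0}S)$, where $\omega$ runs over its exponents. Expanding the product shows that its norm on the left two thirds of $\mathcal I$ is $o(1)$ times its norm on $\mathcal I$. The same holds for $N_-$ on the right two thirds.

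Let $B$ be the largest $L^2(\mathcal I)$ norm of $N_0,N_+,N_-$. The middle third gives $\|N_0\|\le C+o(B)$, and the outer thirds then give $\|N_\pm\|\le C+o(B)$. Thus $B=O(1)$, and $N_0\to fQ$ on the middle third. By Montel's theorem, $N_0/Q_0\to f$ locally uniformly away from the zeros of $Q$.

The function $a\tanh(wx+b)$ has residue $a/w$ at each point of

$$A(w,b)=\{(-b+\mathrm i\pi(j+\tfrac12))/w:\ j\in\mathbb Z\}.$$

For a unit that is not steep, these poles escape to infinity if $w_j\to0$ or $|b_j|\to\infty$. For each remaining limit pair $(w,b)$, let $R_\nu(w,b)$ be the sum of $a_j/w_j$ over the units with that limit. Integration around small circles shows that $\sum R_\nu(w,b)1_{A(w,b)}$ converges pointwise to $\sum(a^*/w^*)1_{A(w^*,b^*)}$.

The indicators of distinct sets $A(w,b)$ are linearly independent. Indeed, in any finite family, the point with $j=0$ of a set with largest $w$ belongs to no other set. This proves (3).

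*Step 2: several inputs.* Pass to a subsequence with $\sum_\nu\|\mu_\nu-\mu^*\|^2<\infty$. For almost every $x^\circ,e\in(-\frac12,\frac12)^p$, convergence holds in $L^2$ on the segment $x^\circ+[-1,1]e$, and the restriction of $\mu^*$ is irreducible. Choose $2Hp+1$ such segments with centers in general position, and apply Step 1 to all of them.

Fix a true unit $h$. Each segment supplies a unit $j$ and a sign such that $\pm w_j\cdot x\to w_h^*\cdot x$ at its center, where the dot products include the bias. Some unit and sign occur $p+1$ times, so $\pm w_j\to w_h^*$. We then say that $j$ *tracks* $h$.

A signed unit that does not converge to $w_h^*$ occurs on at most $p$ segments. So if only one unit tracks $h$, the sum in (3) has a single term on some segment. In that case $\pm a_j\to a_h^*$.

*Step 3: counting.* Choose a tracking unit for each $h$. These units are distinct, and they eventually carry all connections of the true hidden units.

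Let $c_i^*\ne0$. We claim that $x_i$ eventually has at least one further connection. Otherwise, along a subsequence, each $h$ with $w_{hi}^*\ne0$ has only one tracking unit, so these terms converge to the true terms. Subtract them. What remains of $\mu_\nu$ is free of $x_i$ if $i\ge1$, and is an odd function if $i=0$. What remains of $\mu^*$ is $c_i^*x_i$ plus a function with the same property. This is a contradiction.

Hence there are at least $s$ nonzero weights. If there are exactly $s$, there is no additional output connection. Every hidden term then converges, and so does the affine part. Thus $\mu_\nu=\mu_\xi$ with $\xi\to\xi^*$. The last bound follows because $I$ is positive definite. ∎

### S.3 Hidden Units with Many Irrelevant Inputs

Fix $\eta\in(0,\frac14)$ and put $\delta=\eta/10$. Let $W$ be the set of lists $v$ satisfying

$$\big||v|^2/(\tau^2k)-1\big|\le\delta,\qquad 2(1-\delta)\tau^2\log k\le\max_jv_j^2\le\sqrt k .$$

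Let $W'\subset W$ consist of the lists of length at most $k+k^{2/3}$ with $\max_jv_j^2\le2\tau^2\log k$ and $\sum_jv_j^4\le4\tau^4k$. Under the list law of Theorem 1, normal tail bounds, a Chernoff bound and the law of large numbers give

$$\Pr(v\notin W)\le e^{-k^c},\qquad \Pr(v\in W')\to1. \tag{4}$$

Below, $z$ is a vector of independent uniform variables on $[-1,1]$.

**Lemma 2.** *The following hold uniformly.*

i. *If $v\in W$ and $|v_j|$ is maximal, then $E\tanh^2(v\cdot z)\to1$ and*
$$\sqrt{3n}\,\zeta\,|E z_j\tanh(v\cdot z)|\ge(1-\delta-o(1))\sqrt{2\log P}.$$

ii. *If $v\in W'$, then for every set $T$ of coordinates,*
$$n\zeta^2\operatorname{Var}E[\tanh(v\cdot z)\mid z_T]\le\frac{2+o(1)}{1-\delta}\,|T|\log P .$$

*Proof.* Suppose that $v\in W$ and $|v_T|=o(|v|)$, and put $S=\sum_{j\notin T}v_jz_j$. The variable $S/|v|$ has a log-concave density and converges in law to $N(0,\frac13)$. Log-concave densities that converge in law to a continuous density converge uniformly (Cule and Samworth, 2010, Proposition 2). Since $\int\operatorname{sech}^2=2$, the odd function $F(x)=E\tanh(x+S)$ satisfies

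$$0\le F'(x)\le(1+o(1))\sqrt{6/\pi}\,/|v|,$$

with asymptotic equality on the right for $|x|\le k^{1/4}$.

Taking $T=\emptyset$ shows that $|v\cdot z|\to\infty$ in probability, so $E\tanh^2(v\cdot z)\to1$. Taking $T=\{j\}$ gives $\sqrt3\,Ez_jF(v_jz_j)\sim\sqrt{2/\pi}\,v_j/|v|$. Part (i) follows from the definitions of $W$ and $\zeta$.

For (ii), first let $|T|\le k/\sqrt{\log k}$. The bound on $\sum v_j^4$ gives $|v_T|^2=o(k)$. Hence the variance is at most

$$(1+o(1))\frac2\pi\frac{|v_T|^2}{|v|^2}\le(1+o(1))\frac{4|T|\log k}{\pi(1-\delta)k}.$$

For larger $T$, the right side tends to infinity while the variance is at most one. Multiplying by $n\zeta^2$ proves (ii). ∎

Now fix $1\le g\le H$ output weights $a_h$ and lists $v_h$, with $M$ entries in total. A *placement* $J$ assigns these entries to distinct irrelevant variables. Let $\psi_J$ be the sum of the resulting $g$ hidden terms. For residuals $e_1,\dots,e_n$, put

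$$L_J=\prod_{i=1}^n\exp\{e_i\psi_J(x^{(i)})-\tfrac12\psi_J(x^{(i)})^2\},\qquad R=\operatorname{avg}_JL_J,\qquad R_j=\operatorname{avg}_JL_J1\{J\text{ uses }x_j\}.$$

Let $E_0$ denote expectation when the $e_i$ are independent standard normal and independent of the covariates. Then $E_0L_J=1$.

**Lemma 3.** *If all $v_h\in W'$ and all $|a_h|\le(1-\eta)\zeta$, then*

$$E_0|R-1|+E_0\max_{j>p}R_j\le P^{-c}+C\ell^{3/2}n^{-1/4}.$$

*Proof.* For a subset $T$ of the $M$ entries, let $L_{J,T}$ be the conditional expectation of $L_J$ given the residuals and the variables $z_T$ assigned to $T$. Put $\psi_T=E[\psi_J\mid z_T]$ and $V_T=E\psi_T^2$. The $g$ terms are independent and centered, so Lemma 2(ii) gives

$$nV_T/2\le(1-3\eta/2)|T|\log P .$$

The variable $L_{J,T}$ is a product of $n$ independent factors with mean one. Each has the form $X=1+e\psi_T+r$, where $(E_0|r|^3)^{1/3}=O(\zeta^2)$. For $0<\theta\le1$ and $X\ge0$,

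$$X^{1+\theta}\le1+(1+\theta)(X-1)+\tfrac12\theta(1+\theta)(X-1)^2+C|X-1|^3 .$$

It follows that

$$E_0L_{J,T}^{1+\theta}\le\exp\{\theta(1+\theta)nV_T/2+Cn\zeta^3\}, \tag{5}$$

where $n\zeta^3\le C\ell^3n^{-1/2}\to0$.

Let $G_J$ be the event that $L_{J,T}\le P^{(1-\eta)|T|}$ for every nonempty $T$. Using (5) with $\theta=\eta/4$, and $M=P^{o(1)}$, we obtain

$$E_0L_J1_{G_J^c}\le\sum_{T\ne\emptyset}P^{-\theta(1-\eta)|T|}E_0L_{J,T}^{1+\theta}\le2\sum_{T\ne\emptyset}P^{-\eta^2|T|/16}\le P^{-c}. \tag{6}$$

Define $\tilde L_J=L_J1_{G_J}$, and define $\tilde R$ and $\tilde R_j$ accordingly. Suppose that $J$ and $J'$ share $i\ge1$ variables, assigned to the sets $T$ and $T'$. Given the residuals and the shared variables, $L_J$ and $L_{J'}$ are independent. Therefore

$$E_0\tilde L_J\tilde L_{J'}\le E_0\big[L_{J,T}1\{L_{J,T}\le P^{(1-\eta)i}\}L_{J',T'}\big]\le P^{(1-\eta)i}.$$

If they share no variable, (5) with $\theta=1$ and $T=\emptyset$ gives the bound $1+Cn\zeta^3$.

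Two random placements share $i$ variables with probability at most $\{M^2/(P-p)\}^i$. Summing over $i$ yields

$$E_0\tilde R^2\le1+Cn\zeta^3+P^{-\eta/2},\qquad E_0\sum_j\tilde R_j^2\le\sum_{i\ge1}i\Big(\frac{M^2P^{1-\eta}}{P-p}\Big)^i\le P^{-\eta/2}.$$

By (6), $E_0\tilde R\ge1-P^{-c}$, so $E_0(\tilde R-1)^2\le Cn\zeta^3+CP^{-c}$. The lemma follows from (6) and the inequalities

$$|R-1|\le R-\tilde R+|\tilde R-1|,\qquad \max_jR_j\le R-\tilde R+\Big(\sum_j\tilde R_j^2\Big)^{1/2}.\qquad ∎$$

### S.4 The Posterior on Padded Networks

Fix the labels and signs of the true units, and fix $g$ of the spare labels. Let $\mathcal S_g$ be the set of padded networks with these labels, with $\xi\in\Xi$, and with spare output weights bounded by $A=\ell^8n^{-1/2}$.

Let $\nu_g$ be the measure that $L\,d\Lambda$ on $\mathcal S_g$ induces on $(\xi,a,v)$. Let $\nu_g^0$ be $u^g$ times the product of $L(\xi)\Lambda(d\xi)$ on $\Xi$ and the law in Theorem 1(iii).

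**Lemma 4.** *Both $\|\nu_g-\nu_g^0\|_{TV}$ and $\max_{j>p}Z(\mathcal S_g\cap\{x_j\text{ is used}\})$ are $o_P((1+u)^gZ_0)$.*

*Proof.* The case $g=0$ is immediate. For $g\ge1$, disjoint input sets of sizes $M_1,\dots,M_g$, with sum $M$, have total weight

$$\frac{t^M(P-p)!}{(P-p-M)!\,\prod_hM_h!}\le\prod_h\frac{k^{M_h}}{M_h!}.$$

So on $\mathcal S_g$, the measure $\Lambda$ is at most $(te^k)^g$ times the product of $\Lambda(d\xi)$, the normal law of $a$, the list law of $v$, and the uniform law of the placement. When all $v_h\in W'$, this is an asymptotic equality. Such networks have size at most $(1+o(1))Hk<r_n$, so the cap $\bar r_n$ does not affect them. The upper bound gives

$$\Lambda(\mathcal S_g)\le\ell^Ct^sn^{-s/2}u^g. \tag{7}$$

If $k<\frac12\log P$, then $u\le CkP^{-1/2}$, and the lemma follows from (2) and (7). We may therefore assume that $k\ge\frac12\log P$, so that $\ell\le3k$.

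The likelihood ratio factors as $L(\xi)L_J$, with residuals $e_i=y^{(i)}-\mu_\xi(x^{(i)})$. We divide $\mathcal S_g$ into four parts.

*(a) Some $v_h\notin W$.* By (4), the bound (7) gains a factor $Ce^{-k^c}$. By (2), this part contributes $o_P(u^gZ_0)$.

*(b) All $v_h\in W$, and some $|a_h|>(1+\eta)\zeta$.* Define

$$T_j=\sqrt{3/n}\sum_{i=1}^n\{y^{(i)}-\mu^*(x^{(i)})\}x_j^{(i)},\qquad \mathcal E=\Big\{\max_{j>p}|T_j|\le(1+\eta/2)\sqrt{2\log P}\Big\}.$$

Under the truth, $\Pr(\mathcal E)\to1$. To see this, condition on the errors and use $Ee^{\theta x_j}\le e^{\theta^2/6}$ with a union bound.

Under a network in this part, Lemma 2(i) gives an index $j$ with $|ET_j|\ge(1+3\eta/4)\sqrt{2\log P}$. The summands of $T_j$ are independent and uniformly sub-Gaussian, so $\Pr_\beta(\mathcal E)\le P^{-c}$. By (2) and (7), this part contributes $o_P(u^gZ_0)$.

*(c) All $v_h\in W'$, and all $|a_h|\le(1-\eta)\zeta$.* Here $d\nu_g/d\nu_g^0=(1+o(1))R$, uniformly. A change of measure gives $E^*[L(\xi)|R-1|]=E_0|R-1|$, and likewise for $\max_jR_j$. Integrate the bound of Lemma 3, using $\Lambda(\Xi)\le\ell^Ct^sn^{-s/2}$. On this part, both quantities in the lemma are $o_P(u^gZ_0)$.

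*(d) The remainder.* Here all $|a_h|\le(1+\eta)\zeta$. By (4), the normal law and the list law give this set of $(a,v)$ probability at most $(C\eta+o(1))\zeta^g$.

Condition on the responses and on the variables $x_1,\dots,x_p$. Since $\psi_J$ is symmetric and $\cosh x\le e^{x^2/2}$, the conditional mean of $L_J$ is at most

$$\prod_iE_z e^{\psi_J^2(e_i^2-1)/2}\le\exp\Big\{C\zeta^2\Big|\sum_i(e_i^2-1)\Big|+C\zeta^4\sum_i(e_i^2-1)^2\Big\}.$$

The last step is Hoeffding's lemma. Uniformly on $\Xi$, the two sums are $O_P(\ell^9\sqrt n)$ and $O_P(n)$. The bound is therefore $1+o_P(1)$.

The quantity $Z_0$ is determined by the conditioning variables. By Markov's inequality, this part contributes at most $\sqrt\eta\,u^gZ_0$, except with probability $C\sqrt\eta+o(1)$.

Finally, $\nu_g^0$ has mass at most $(C\eta+o(1))u^gZ_0$ outside part (c). Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

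Let $\mathcal S$ be the union of the sets $\mathcal S_g$ over all $g$, labels and signs. For large $n$ these sets are disjoint, so Lemma 4 gives

$$Z(\mathcal S)=(1+o_P(1))\,\frac{2^{H^*}H!}{m!}\,(1+u)^mZ_0. \tag{8}$$

### S.5 All Other Networks Are Negligible

**Lemma 5.** *$\Pi(\mathcal S\mid D^n)\to1$ in probability.*

*Proof.* By (8), the total evidence exceeds $b_n=t^sn^{-s/2}(1+u)^m/\ell$ with probability tending to one. By (2), we may discard any set of $\Lambda$-mass $o(b_n)$. Note that $b_n\ge e^{-C\ell}$. Also $1+te^k\le C\sqrt n(1+u)$, so the choice of $C_0$ gives

$$\ell^C\,t^{s+1/40}(1+te^k)^m=o(b_n). \tag{9}$$

*Step 1: a preliminary rate.* We have

$$\int\exp\{|\gamma|+|\beta|^2/(4\tau^2)\}\,d\Lambda\le(1+\sqrt2et)^{K_n}\le e^{Ck}.$$

We may thus assume that $|\gamma|+|\beta|^2\le C\ell$. Then $\sum|\beta_i|\le C\ell$ and $\sup|\mu_\beta|\le C\ell$.

This class is covered by $e^{C\ell^2}$ sup-norm balls of radius $1/n$. On it,

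$$d^2=2E\{1-e^{-(\mu_\beta-\mu^*)^2/8}\}\ge c\|\mu_\beta-\mu^*\|^2/\ell^2 .$$

The truth can be tested against a Hellinger ball whose center is at distance $d_0$, and whose radius is at most $d_0/2$, with both errors at most $e^{-cnd_0^2}$ (see Ghosal, Ghosh and van der Vaart, 2000, Section 7). Put $\epsilon=\ell^3n^{-1/2}$. Combining these tests gives a test against $\|\mu_\beta-\mu^*\|>\epsilon$ with errors at most $e^{-c\ell^4}$. By (2), we may assume that $\|\mu_\beta-\mu^*\|\le\epsilon$.

*Step 2: units that receive noise are nearly constant.* Call an irrelevant variable *shared* if it has at least two connections. If it has exactly one, call that connection *private*. A hidden unit that is on is *noisy* if it has a private connection with weight larger than $\ell^{-2}$ in absolute value. Otherwise it is *quiet*.

The mean conditional variance of $\mu_\beta$ with respect to any one irrelevant variable is at most $\epsilon^2$. Hence private shortcuts have absolute weights at most $\sqrt3\,\epsilon$.

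Consider a private weight $v$ in a unit $a\tanh U$, and fix all other variables. Since $|(\log\operatorname{sech}^2)'|\le2$, there is an interval of length $\min(1,1/|v|)$ in $[-1,1]$ on which $\operatorname{sech}^2U$ is within a factor $e^2$ of its maximum over $[-1,1]$. Computing the variance on this interval gives

$$a^2\min(v^2,1/|v|)\,E\operatorname{sech}^4U\le C\epsilon^2 . \tag{10}$$

Let $w$ be the vector of incoming weights of the unit, without its bias. For a noisy unit, (10) and the Poincaré inequality on the cube give

$$\operatorname{Var}(a\tanh U)\le a^2|w|^2E\operatorname{sech}^4U\le C\ell^5\epsilon^2 . \tag{11}$$

Replace each noisy unit by its mean. The resulting network $\mu'$ satisfies $\|\mu'-\mu^*\|\le\ell^3\epsilon$. The same bound holds with the irrelevant variables frozen at some value. By Lemma 1, there are at least $H^*$ quiet units. The number $g$ of noisy units is therefore at most $m$.

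*Step 3: counting connections.* Let $i_0$ count all connections from $x_0,\dots,x_p$, together with the output connections of quiet units. Let $i_1$ be the number of shared variables. To bound $\Lambda$, we multiply the following contributions:

- Each shared variable contributes at most $CPt^2=Ckt$.
- Each noisy unit, with its output connection and private inputs, contributes at most $te^k$.
- All other private connections have absolute weights at most $\ell^{-2}$, and together contribute at most $\exp(Ck\ell^{-2})\le C$.

The networks with given $(i_0,i_1,g)$ thus have mass at most

$$C\,t^{i_0}(Ckt)^{i_1}(te^k)^g. \tag{12}$$

By (9), we may assume that $i_0+i_1\le s$.

Delete from $\mu'$ all connections from irrelevant variables, and call the result $\mu''$. Consider the event that all shared variables lie in $[-\ell^{-2},\ell^{-2}]$. It has probability at least $\ell^{-2s}$ and is independent of $x_1,\dots,x_p$. On this event, the deletion changes the input of each unit, and the shortcut term, by at most $C/\ell$. Output weights are at most $C\sqrt\ell$. Hence

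$$\|\mu''-\mu^*\|\le\ell^{s+3}\epsilon+C\ell^{-1/2}=o(1).$$

A noisy unit without a bias has mean zero, by symmetry. So if forming $\mu'$ created an intercept, it also removed a bias connection counted in $i_0$. Thus $\mu''$ has at most $i_0$ nonzero weights. Lemma 1 now forces $i_0=s$ and $i_1=0$.

*Step 4: noisy units have small output weights.* First consider a noisy unit whose bias $b$ satisfies $|b|>|w|/4$. Given $w$, this has prior probability at most $2e^{-|w|^2/(32\tau^2)}$. For $v\sim N(0,\tau^2)$,

$$Ee^{-v^2/(32\tau^2)}=4/\sqrt{17}<39/40 .$$

The factor $te^k$ of this unit in (12) can therefore be replaced by

$$2te^{39k/40}\le2t^{1/40}(1+te^k).$$

By (9), such networks can be discarded.

So $|b|\le|w|/4$ for every noisy unit. By the Paley–Zygmund inequality and symmetry, each of the events $w\cdot x\ge|w|/2$ and $w\cdot x\le-|w|/2$ has probability at least $1/96$. Hence $\operatorname{Var}\tanh U\ge c\tanh^2(|w|/4)\ge c\ell^{-4}$. Together with (11), this gives $|a|\le\ell^5\epsilon=A$.

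*Step 5: the rest of the network.* The means of the noisy units are now $o(1)$, so we can drop them from $\mu''$. By Lemma 1, the resulting network must use all $s$ connections counted in $i_0$, and it equals $\mu_\xi$ with $\xi\to\xi^*$ uniformly. In particular, the noisy units have only private inputs.

The quiet units now have bounded inputs $U$ and output weights bounded away from zero. By (10), their private weights are $O(\epsilon)$. Hence

$$\|\mu_\xi-\mu^*\|\le\epsilon+C\ell\epsilon+HA,$$

and Lemma 1 gives $\xi\in\Xi$.

Among the remaining networks, those with a private shortcut or a private connection into a quiet unit have mass at most

$$C\,t^s(\ell^9n^{-1/2})^s\cdot k\epsilon\cdot(1+te^kA)^m\le\ell^Cn^{-1/2}b_n=o(b_n).$$

All other remaining networks belong to $\mathcal S$. ∎

### S.6 Proofs of the Main Results

*Proof of Theorem 1.* By Lemma 5, we may restrict the posterior to $\mathcal S$. By Lemma 4, we may replace each $\nu_g$ by $\nu_g^0$, which has mass $u^gZ_0$. There are $\binom mg$ choices of spare labels. Dividing by (8) gives (ii) and (iii). The normal approximation in Section S.1 gives (i). ∎

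*Proof of Corollary 1.* For a padded network, $\mu_\xi-\mu^*$ and the $g$ spare terms are orthogonal. By Lemma 2(i), with posterior probability tending to one,

$$\|\mu_\beta-\mu^*\|^2=\|\mu_\xi-\mu^*\|^2+(1+o(1))\sum_{h\le g}a_h^2 .$$

The first term is of order $1/n=o(\zeta^2)$ under the posterior. On $\mathcal S$ we have $\sup|\mu_\beta-\mu^*|\to0$, so $d\sim\|\mu_\beta-\mu^*\|/2$. Both limits now follow from Theorem 1.

The limit law in (ii) is continuous with support $[0,\sqrt m]$. Hence $\Pi(d>\epsilon_n\mid D^n)\to0$ if and only if $\liminf4\epsilon_n^2/\zeta^2\ge m$. It remains to substitute $\zeta^2\sim\pi r_n\log K_n/\{2(H+1)n\log r_n\}$. ∎

*Proof of Theorem 2.* Every network in $\mathcal S$ uses $x_1,\dots,x_p$. Lemmas 4 and 5, with (8), give $\max_{j>p}q_j\to0$. This proves (i).

For (ii), the ordering convention places the true units first on $\mathcal S$, in their true order. So $\gamma=\gamma^*$ there if and only if $g=0$, and the $j$th spare output connection is present if and only if $g\ge j$. Every other false connection on $\mathcal S$ comes from an irrelevant variable, and has uniformly vanishing inclusion probability by (i). The claims follow from Theorem 1(ii). ∎

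*Proof of Corollary 2.* The proof of Lemma 5 also applies to the class of networks without hidden units, with the same $t$ and with $m=0$. It gives $Z(\mathcal L)=(1+o_P(1))Z_0$. By (8) and Lemma 5, the posterior odds of $\mathcal L$ are $(1+o_P(1))u^{-H}$.

Without the cap $\bar r_n$, each hidden unit has prior odds $t\{(1+t)^{P+1}-1\}\sim te^k\to\infty$ of being on. Excluding the empty network and imposing a cap of at least $2r_n$ removes a vanishing fraction of the prior mass of both $\mathcal L$ and its complement. The prior odds of $\mathcal L$ are therefore $(1+o(1))(te^k)^{-H}$. Hence $BF=(1+o_P(1))(te^k/u)^H$, as claimed. ∎
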